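# Estimating the mean of a Gaussian process in the norm of its unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a Gaussian process is to be estimated from independent complete paths. It belongs to the reproducing kernel Hilbert space of the covariance, and error is measured in the norm of that space, but the covariance is unknown. For stationary processes on an interval or convex body, with spectral measure bounded below by a multiple of a regular density $e^{-w(|\lambda|)}$, it is shown that a consistent estimator exists if and only if $\int_1^\infty w(\lambda)\lambda^{-2}\,d\lambda<\infty$. When the integral converges, an explicit sieve estimator is strongly consistent. When it diverges, every estimator is, at some mean and covariance, almost surely no better in the limit than the zero function. The same alternative holds on an arbitrary "time" set for the covariances lying between two kernels with separable Hilbert spaces. There the criterion is that the smaller space have finite codimension in the larger.

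*Key words and phrases.* Consistency, Krein's condition, reproducing kernel Hilbert space, sieve, stationary process.

## 1. Introduction.

The mean $m$ of a Gaussian process of known covariance $R$ was among the first parameters to be estimated by the method of sieves [Grenander (1981); Geman and Hwang (1982)]. Beder (1987) placed the problem in the reproducing kernel Hilbert space (RKHS) $\mathscr H(R)$, whose norm $\|\cdot\|_R$ measures how well two means can be told apart. When this space is separable, he showed that an orthogonal series of $d$ terms, fitted to $n$ paths, satisfies

$$\|\hat m_n-m\|_R\to0\quad\text{a.s.}\tag{1.1}$$

for every $m\in\mathscr H(R)$, provided $d\to\infty$ and $d=o(n)$.

The covariance enters this result twice, since it supplies both the estimator and the loss. We will ask whether (1.1) can be achieved by an estimator that is not told $R$. The sample mean is of no use here: when $\mathscr H(R)$ is infinite-dimensional, the paths almost surely lie outside it [see Lukić and Beder (2001)].

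Call a class $\mathscr R$ of covariances *estimable* if one estimator satisfies (1.1) for all $R\in\mathscr R$ and $m\in\mathscr H(R)$. Call it *inestimable* if, for every estimator and every $M>0$, there are $R\in\mathscr R$ and $m$ such that

$$\|m\|_R\le M\qquad\text{and}\qquad\liminf_{n\to\infty}\|\hat m_n-m\|_R\ge M\quad\text{a.s.}\tag{1.2}$$

The constant in (1.2) is the largest possible, as the estimator $\hat m_n\equiv0$ shows. For two natural kinds of class we will find that one of these extremes always occurs, and we will determine which.

**An example.** Let the process be stationary on $T=[0,b]$. Suppose we know only that its spectral measure is at least $c\exp(-|\lambda|^\alpha)\,d\lambda$, for a given $\alpha>0$ and some unknown $c>0$. We allow a singular part and impose no upper bound.

If $\alpha<1$, this class is estimable. In particular, a single estimator serves for the Ornstein–Uhlenbeck and Matérn processes of every order, even after an arbitrary independent continuous stationary Gaussian noise is added. If $\alpha\ge1$, the class is inestimable, although every path is observed completely and without error.

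The general criterion (Corollary 5.1) is the logarithmic integral condition of Krein (1945). On an interval it says that the lower bound is the spectral density of a nondeterministic process. Without stationarity much more must be known: if we know only that $R_0\le R\le R_1$, with $\mathscr H(R_1)$ separable, the class is inestimable unless $\mathscr H(R_0)$ has finite codimension in $\mathscr H(R_1)$ (Theorem 6.1).

Earlier work on an unknown covariance has had other aims. Beder (1988) estimates the covariance when the mean is known. Bunea, Ivanescu and Wegkamp (2011) and Gupta and Sriperumbudur (2026) estimate the mean in norms fixed in advance. Closer to our question, Berrendero, Bueno-Larraz and Cuevas (2020) estimate a regularized RKHS distance. Berrendero, Cholaquidis and Cuevas (2020) estimate an element of the unknown RKHS by regularizing the sample covariance, and obtain consistency of that estimator in $L^2$. We use the same kind of regularization in Section 3.

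In finite dimensions our loss is the Mahalanobis loss, studied for dimension exceeding $n$ by Chételat and Wells (2012). Gaucher et al. (2026), in a lower bound for private estimation, use a random singular covariance whose null space the sample does not reveal. Our lower bound also rests on unrevealed linear relations. Here they must be created within the stationary class, above a positive spectral density, and for all $n$ at a single parameter value. A related connection between the moment problem and the RKHS of a stationary kernel appears in Dette and Zhigljavsky (2021).

**Notation and definitions.** We write $\theta=(m,R)$, and $P_\theta^n$ for the law of a sample of $n$ independent paths. The total variation (TV) distance between two laws is their largest difference on an event. Euclidean norms of vectors and matrices are written $|\cdot|$, and $\tilde h$ is the Fourier transform of $h$. Constants $c,C$ may change from line to line.

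## 2. The model and some preliminary results.

Let $T\subset\mathbb R^p$ be compact and convex, with nonempty interior. Let $w:[0,\infty)\to[0,\infty)$ satisfy

(A$_1$) $w$ is continuous and nondecreasing, and $e^{-w(|\lambda|)}$ is integrable on $\mathbb R^p$;

(A$_2$) $w(e^s)$ is a convex function of $s$.

We denote by $\mathscr R_w$ the class of covariances on $T$ of the form

$$R(s,t)=R(s-t)=\int e^{i\lambda\cdot(s-t)}\mu(d\lambda),$$

where $\mu$ is finite and symmetric and $\mu(d\lambda)\ge ce^{-w(|\lambda|)}d\lambda$ for some $c>0$. The condition at issue is

$$\int_1^\infty w(\lambda)\lambda^{-2}\,d\lambda<\infty.\tag{K}$$

Paths are observed as elements of $L^2(T)$. An estimator is a sequence of Borel maps from $L^2(T)^n$ to $C(T)$, a space that contains every candidate mean.

For any covariance and any function $g$,

$$\|g\|_R=\sup\{\ell(g):\operatorname{Var}_R\ell(X)\le1\},\tag{2.1}$$

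where $\ell$ runs over finite linear combinations of evaluations. The supremum is infinite when $g\notin\mathscr H(R)$. For continuous $R$ and $g$ we may also admit functionals given by finite signed measures. Thus if $\boldsymbol\ell$ is a vector of such functionals with covariance matrix $\Sigma\ne0$, then

$$|\boldsymbol\ell(g)|\le\|\Sigma\|_{\rm op}^{1/2}\|g\|_R.\tag{2.2}$$

We also recall that translating a Gaussian process by $h\in\mathscr H(R)$ gives an equivalent law, at TV distance at most $\|h\|_R$.

Three finite-dimensional lemmas will be needed for the lower bound. The first is known [see Alexandrova, Bogachev and Pilipenko (1999)].

**LEMMA 2.1.** *Let $V$ have a density on an open set $O\subset\mathbb R^a$, and let $\Phi:O\to\mathbb R^b$ be $C^1$, with derivative of rank $b$ almost everywhere. Suppose the measurable maps $\Phi_j$ converge to $\Phi$ in $C^1$ on each closed ball in $O$. Then $\Phi(V)$ has a density, and the law of $\Phi_j(V)$ converges to that of $\Phi(V)$ in TV.*

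PROOF. By linearity and approximation in $L^1$, it suffices to treat a continuous density supported in a small ball about a point of full rank. Append $a-b$ coordinate functions to $\Phi$ so that its derivative is invertible and nearly constant near this ball. The completed maps $\Phi$ and, for large $j$, $\Phi_j$ are diffeomorphisms there. Apply the change-of-variables formula and Scheffé's lemma, and discard the appended coordinates. □

**LEMMA 2.2.** *Let $L\ge J+2nr$. For almost every $(x,\zeta)\in\mathbb R^L\times\mathbb R^{2n\times L}$:*

(i) *the map $b\mapsto\big(\sum_j\zeta_{ij}x_j^{J+l}b(x_j)\big)_{i\le2n,\,0\le l<r}$, on polynomials of degree less than $L-J$, is onto $\mathbb R^{2nr}$;*

(ii) *the moment map $(x,\zeta)\mapsto\big(\sum_j\zeta_{ij}x_j^l\big)_{i\le2n,\,0\le l<L+r}$ has surjective derivative.*

PROOF. Take the $x_j$ distinct and nonzero. In (i), $b$ may be prescribed at any $2nr$ of them. If the rows of $\zeta$ are indicators of disjoint sets of $r$ indices, the map is therefore onto by Vandermonde's determinant. So some maximal minor is a nonzero polynomial in $(x,\zeta)$.

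For (ii), regard each row of moments as a functional on polynomials of degree less than $L+r$, and let $q(x)=\prod_j(x-x_j)$. Variations of $\zeta$ produce all functionals vanishing on the multiples of $q$. A variation $\dot x$ takes the value $\sum_j\zeta_{ij}x_j^lq'(x_j)\dot x_j$ on $x^lq(x)$. These values are arbitrary by (i) with $J=0$. □

The third lemma concerns affine estimators. For $1\le k\le K$, let $\pi_k$ project $\mathbb R^{4^K}$ onto its first $4^k$ coordinates, and let $e_k$ be the unit vector with those coordinates equal to $2^{-k}$. Fix finite-dimensional vectors $z$ and $\beta$ with $|\beta|=M$. Under $Q_k$, let the matrix $v$ have rows

$$v_\iota=2^{-k}(z_\iota e_k+\xi_\iota),\tag{2.3}$$

where the $\xi_\iota$ are independent and standard normal on $V_k=\operatorname{ran}\pi_k\ominus e_k$. Row $\iota$ sums to $z_\iota$, whatever the value of $k$. For a matrix $\hat v$ of the same shape as $\beta\otimes e_k$, put

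$$\mathscr L_k=|2^k\pi_k\hat v-\beta\otimes e_k|,$$

with $\pi_k$ acting on rows.

**LEMMA 2.3.** *Let $\varepsilon>0$, and let $\hat v$ be an affine function of $v$. Then at most $C(1+|z|^2)$ indices $k$ satisfy $Q_k(\mathscr L_k\le M-\varepsilon)\ge\varepsilon$, where $C$ depends only on $M$ and $\varepsilon$.*

PROOF. Let $l$ be the largest such index. Under $Q_l$ the normal vector $U=2^l\pi_l\hat v$ has $|U|\le2M$ with probability at least $\varepsilon$. If $\Sigma$ is its covariance matrix, then

$$\varepsilon e^{-2M^2}\le Ee^{-|U|^2/2}\le(1+\operatorname{tr}\Sigma)^{-1/2}\exp\Big(-\frac{|EU|^2}{2(1+\operatorname{tr}\Sigma)}\Big).$$

Hence $E|U|^2\le B$, where $B=B(M,\varepsilon)$.

On the matrices with $\pi_lv=v$ and row sums $z$, write $\pi_l\hat v=a+Av$, where $A$ annihilates the matrices with rows orthogonal to $V_l$. Then

$$4^l|a|^2+\|A\|_{\rm HS}^2=E|U|^2\le B.$$

Put $b_k=\beta\otimes e_k/M$. For $k\le l$, (2.3) gives

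$$E_{Q_k}\langle2^k\hat v,b_k\rangle^2\le2\cdot4^{k-l}B+2(1+|z|^2)|A^{\mathsf T}b_k|^2.$$

The Gram matrix of the $b_k$ has entries $2^{-|k-k'|}$, so its operator norm is at most 3. The right sides therefore sum to at most $3B+6(1+|z|^2)B$. On the other hand, $\mathscr L_k\le M-\varepsilon$ implies $\langle2^k\hat v,b_k\rangle\ge\varepsilon$. Each index in the statement thus contributes at least $\varepsilon^3$ to the sum. □

## 3. The sieve estimator.

In this section we assume (A$_1$) and (K). We begin with the classical construction of test functions by infinite convolution [Ingham (1934)].

**LEMMA 3.1.** *There are real continuous functions $\psi_1,\psi_2,\dots$, supported in the interior of $T$, such that*

$$\int|\psi_k|\le1,\qquad|\tilde\psi_k(\lambda)|^2\le e^{-w(|\lambda|)},$$

*and no nonzero continuous function on $T$ is orthogonal to all of them.*

PROOF. Let $a_j=\inf\{x\ge1:w(\sqrt p\,x)\ge j\}$. Then

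$$\sum_{j\ge1}a_j^{-1}\le\int_1^\infty w(\sqrt p\,x)x^{-2}\,dx<\infty.$$

The convolution of the uniform distributions on $[-e/a_j,e/a_j]$, $j>j_0$, thus has arbitrarily small support when $j_0$ is large. At $|x|\ge1$ its transform is bounded by $\exp(j_0+1-w(\sqrt p\,|x|))$, since each $a_j\le|x|$ contributes a factor at most $1/e$. The $p$-fold product measure has transform at most $Ce^{-w(|\lambda|)}$, and so has a continuous density. Take all rational translates of these densities that are supported in the interior of $T$, and multiply each by a small positive constant. □

Put

$$U_k=\int\psi_k(t)X_t\,dt,\qquad g_k(t)=\int R(t-s)\psi_k(s)\,ds.$$

Then $\langle g,g_k\rangle_R=\int g\psi_k$ for $g\in\mathscr H(R)$. By Lemma 3.1, the spaces $\operatorname{span}(g_1,\dots,g_d)$ form a sieve in $\mathscr H(R)$. This sieve is unknown, but stationarity lets us estimate it in the correct norm.

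Let $D$ be the bounded open set of lags $u$ for which $T\cap(T-u)$ has positive volume. It contains $t-s$ whenever $t\in T$ and $s$ is interior to $T$. For $u\in D$, let $\hat R(u)$ be the sample covariance of $X_{t+u}$ and $X_t$, averaged over $t\in T\cap(T-u)$. Let $\bar U$ and $\hat\Sigma$ be the sample mean and covariance matrix of $(U_1,\dots,U_d)$. Our estimator is

$$\hat m_n=\sum_{k\le d}\hat a_k\hat g_k,\qquad\hat a=(\hat\Sigma+d^{-1}I)^{-1}\bar U,\qquad\hat g_k(t)=\int\hat R(t-s)\psi_k(s)\,ds.\tag{3.1}$$

**THEOREM 3.1.** *Assume (A$_1$) and (K). If $d\to\infty$ and $d=O(n^{1/9})$, then the estimator (3.1) satisfies (1.1) for every $R\in\mathscr R_w$ and $m\in\mathscr H(R)$.*

PROOF. Let $\Sigma$ be the covariance matrix of $(U_1,\dots,U_d)$, and put $a=(\Sigma+d^{-1}I)^{-1}E\bar U$. If $A_d=\sum_{k\le d}g_k\otimes g_k$ acts on $\mathscr H(R)$, then

$$m-\sum_{k\le d}a_kg_k=(I+dA_d)^{-1}m.$$

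The operators $(I+dA_d)^{-1}$ are contractions, and $\|(I+dA_d)^{-1}g_k\|_R^2\le1/d$ for $k\le d$. Since the $g_k$ span a dense subspace, this nonstochastic term tends to zero.

Next, $\hat g_k-g_k$ is the restriction to $T$ of $h=\psi_k*((\hat R-R)1_D)$. Fourier inversion, (2.1) and the lower bound on $\mu$ give

$$\|\hat g_k-g_k\|_R^2\le C\int|\tilde h(\lambda)|^2e^{w(|\lambda|)}\,d\lambda\le C\|\hat R-R\|_{L^2(D)}^2,$$

with $C$ independent of $k$.

In the rest of the proof, orders of magnitude refer to the $L^j$ norm of a random variable, for any fixed $j<\infty$. By Minkowski's inequality,

$$\|\hat R-R\|_{L^2(D)}=O(n^{-1/2}),\qquad|\bar U-E\bar U|=O(d^{1/2}n^{-1/2}),\qquad|\hat\Sigma-\Sigma|=O(dn^{-1/2}).$$

Also $\|g_k\|_R^2\le R(0)$, and both $|a|$ and $|\hat a|$ are $O(d^{3/2})$. From

$$\hat a-a=(\hat\Sigma+d^{-1}I)^{-1}\big(\bar U-E\bar U-(\hat\Sigma-\Sigma)a\big)$$

we get $|\hat a-a|=O(d^{7/2}n^{-1/2})$. Consequently

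$$\Big\|\sum(\hat a_k-a_k)g_k+\sum\hat a_k(\hat g_k-g_k)\Big\|_R=O(d^4n^{-1/2})=O(n^{-1/18}).$$

Markov's inequality with $j>18$ and the Borel–Cantelli lemma complete the proof. □

**EXAMPLE** (*continued*). With $w(\lambda)=\sqrt\lambda$, the estimator is consistent whenever the spectral measure dominates $c(1+|\lambda|)^{-a}d\lambda$ for some $a$ and $c>0$. Neither constant need be known.

## 4. Perturbations that a sample does not reveal.

Here is the plan of the lower bound. A noise whose spectrum is a lattice with some points removed satisfies exact linear relations on an interval. When (K) fails, these relations make the norm sensitive to the precise frequencies in the mean. We will show that points can be removed with little effect on the law of the sample. We will also show that the frequencies of the mean can be moved with no effect on the sample at all, at the price of an *affine* change in the relations. An arbitrary estimator will then behave like an affine one, and Lemma 2.3 will apply.

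In this section processes live on $[-\pi,\pi]$. Spectral measures are folded onto $[0,\infty)$, so that $R(t)=\int\cos\lambda t\,\mu(d\lambda)$. The sample size $n$ is fixed. A single letter may denote an $n$-tuple of functions, and squared norms are then summed over the components.

Let $\lambda_k=k-\frac12$. The functions

$$1,\qquad\lambda_k^{-1}\cos\lambda_kt,\qquad\lambda_k^{-1}\sin\lambda_kt\qquad(k\ge1)\tag{4.1}$$

form an orthonormal basis of the Sobolev space $\mathscr K$ with norm

$$\|h\|_{\mathscr K}^2=\tfrac14\big(h(\pi)+h(-\pi)\big)^2+\pi^{-1}\int_{-\pi}^{\pi}h'(t)^2\,dt.$$

A *comb* is a measure $\kappa$ carried by $\{0,1,\lambda_1,\lambda_2,\dots\}$, with positive mass at each of these points and with $\kappa\{\lambda_k\}=\lambda_k^{-2}$ for all large $k$. The centered Gaussian process with this spectrum is a series in (4.1), plus an independent term of frequency 1. The coefficients of the series are independent, nondegenerate and normal, and all but finitely many are standard. Thus all combs give equivalent laws, and each has RKHS $\mathscr K$ with an equivalent norm.

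Put

$$G_0(\lambda)=(1-\lambda^2)\cos\pi\lambda.$$

Its positive zeros are the nonzero atoms of a comb. For a real trigonometric sum $h(t)=\sum c_je^{i\nu_jt}$ and an even real function $G$, define

$$[G]h(t)=\sum G(\nu_j)c_je^{i\nu_jt},\qquad\Gamma_h(z)=\sum\frac{c_j}{z-\nu_j},\qquad\|h\|_\Gamma^2=\sum_{G_0(\nu)=0}\frac{|\Gamma_h(\nu)|^2}{\nu^2}.$$

**PERTURBATION 1: MASKING.** Fix an integer $r\ge1$ and a set $F^+$ of $J$ frequencies in $(0,\frac14)$. Put $L=J+2nr$ and $u=L+r$. Let

$$y_i(t)=\sum_{j\le L}(\zeta_{ij}\cos\tau_jt+\zeta'_{ij}\sin\tau_jt),\qquad i\le n,$$

where $\tau_j$ is uniform on $(j,j+1)$, the coefficients are standard normal, and all are independent. We identify $y$ with its frequencies and coefficients. For a large number $\Omega$, put

$$Y(t)=\Omega^{1/2}y(\Omega t),\qquad q(x)=\prod_j(x-\tau_j^2).$$

The use of the annihilating polynomial $q$ comes from Prony's classical method of fitting exponential sums.

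**LEMMA 4.1.** (i) *As $\Omega\to\infty$, $\|Y\|_\Gamma$ and $\|[1/G_0]Y\|_{\mathscr K}$ tend to zero in probability.*

(ii) *Let $\Delta$ be an $n$-tuple of real trigonometric sums with frequencies in $\pm F^+$. There are a tuple $y^*$ of the same form as $y$ and a monic polynomial $q^*$ of degree $L$, both functions of $(y,\Delta,\Omega)$, with $q^*$ affine in $\Delta$. For fixed $\Delta$ they have the following properties as $\Omega\to\infty$.*

- *The law of $y^*$ converges in TV to that of $y$, and $q^*\to q$ a.s.*
- *Almost surely, for large $\Omega$, the roots of $q^*$ are the squared frequencies of $y^*$, and all derivatives of $\Delta+Y^*-Y$ of order less than $2u$ vanish at zero. Here $Y^*(t)=\Omega^{1/2}y^*(\Omega t)$.*

PROOF. (i) The reciprocal of the distance from $x=\pm\Omega\tau_j$ to the zeros of $G_0$ is bounded in probability. Hence $1/G_0(x)=O_P(\Omega^{-2})$. Since

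$$\frac1{\nu(\nu-x)}=\frac1x\Big(\frac1{\nu-x}-\frac1\nu\Big),$$

we also have $\sum_\nu\nu^{-2}(\nu-x)^{-2}=O_P(\Omega^{-2})$. Both norms are therefore $O_P(\Omega^{-1/2})$.

(ii) Write $\mathsf D=-d^2/dt^2$, and put

$$\Delta_\Omega(t)=\Omega^{-1/2}\Delta(t/\Omega),\qquad\Pi(x)=\prod_{s\in F^+}(x-s^2/\Omega^2).$$

Then $\Pi(\mathsf D)\Delta_\Omega=0$. Consider the linear system

$$\big((\Pi b)(\mathsf D)y\big)^{(l)}(0)=\big(q(\mathsf D)\Delta_\Omega\big)^{(l)}(0),\qquad0\le l<2r,\tag{4.2}$$

for a polynomial $b$ of degree less than $L-J$. As $\Omega\to\infty$, $\Pi\to x^J$. By Lemma 2.2(i), the limiting left side is onto for $y$ in an open set $O$ of full measure. Whenever the left side of (4.2) is onto, let $b$ be the solution of least norm; otherwise let $b=0$. Put $q^*=q+\Pi b$. This is affine in $\Delta$ and tends to $q$ on $O$.

For $y\in O$ and large $\Omega$, the roots of $q^*$ are simple and positive. Let $y^*$ then solve $q^*(\mathsf D)y^*=0$, with the same derivatives of order less than $2L$ at zero as $y-\Delta_\Omega$. In other cases put $y^*=y$. Equation (4.2) says that

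$$q^*(\mathsf D)(y-\Delta_\Omega)=(\Pi b)(\mathsf D)y-q(\mathsf D)\Delta_\Omega$$

has zero derivatives of order less than $2r$ at zero. By recursion, the derivatives of $y^*$ and $y-\Delta_\Omega$ at zero agree in all orders less than $2L+2r=2u$.

Finally, $y^*$ depends smoothly on $y$, on the coefficients of $\Pi$, and on finitely many derivatives of $\Delta_\Omega$ at zero. Those derivatives tend to zero, and $y^*=y$ when they vanish. Thus $y\mapsto y^*$ converges to the identity locally in $C^1$ on $O$, and Lemma 2.1 applies. □

**PERTURBATION 2: THINNING THE COMB.** Let $L'=2nu$, and let $\gamma_1,\dots,\gamma_{L'}$ be independent and uniform on $(0,\frac14)$. For an integer $\omega\ge2$, call the points $\omega+\lambda_k$, $1\le k\le L'+u$, the *window*. Form $\kappa^*$ from a comb $\kappa$ by deleting the window and placing mass $\nu^{-2}$ at each $\nu=\omega+\gamma_j$. The nonzero atoms of $\kappa^*$ are the positive zeros of the entire function

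$$G=G_0\rho,\qquad\rho(\lambda)=\frac{\prod_{j\le L'}\big(1-\lambda^2/(\omega+\gamma_j)^2\big)}{\prod_{k\le L'+u}\big(1-\lambda^2/(\omega+\lambda_k)^2\big)}.$$

This function has exponential type $\pi$ and is $O(|\lambda|^{2-2u})$ on the real line.

As $\omega\to\infty$, $\rho\to1$ locally uniformly. For distinct $\gamma_j$ we also have

$$|G(\lambda)|\le C(1+|\lambda|)^{u+2}\quad(\lambda\in\mathbb R),\qquad|G'(\nu)|\ge c|\nu|^{2-2u}\quad(G(\nu)=0),\tag{4.3}$$

with constants that may depend on $\gamma$ but not on $\omega$. To see this, for $\lambda\ge0$ put

$$B(\lambda)=(1+|\lambda-\omega|)(\lambda+\omega)/\omega^2.$$

Each factor in $\rho$ is comparable to $B$ away from its own zero, and the zeros of the denominator are cancelled by the cosine. It follows that $|G|\le C(1+\lambda)^2B^{-u}$ and $|G'(\nu)|\ge c\nu^2B(\nu)^{-u}$. Now use $(1+\lambda)^{-1}\le B\le C(1+\lambda)^2$.

**LEMMA 4.2.** *Let $h$ be a real trigonometric sum with no frequency at a zero of $G_0$, and suppose $h^{(l)}(0)=0$ for $l<2u$. For distinct $\gamma_j$, the norm of $[1/G]h$ in the RKHS of $\kappa^*$ satisfies*

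$$\limsup_{\omega\to\infty}\|[1/G]h\|_{\kappa^*}\le C_\kappa\|h\|_\Gamma,$$

*where $C_\kappa$ depends only on $\kappa$.*

PROOF. The hypothesis gives $\Gamma_h(z)=O(|z|^{-2u-1})$. For fixed $\omega$, we have $|G(z)|\ge c|z|^{2-2u}e^{\pi|\operatorname{Im}z|}$ on circles of large integer radius. So for $|t|\le\pi$ the residues of $\Gamma_h(z)e^{izt}/G(z)$ sum to zero. For large $\omega$ this reads

$$[1/G]h(t)=-\sum_{G(\nu)=0}\frac{\Gamma_h(\nu)}{G'(\nu)}e^{i\nu t}.$$

The squared norm is therefore at most

$$4\sum_{\nu>0,\ G(\nu)=0}\frac{|\Gamma_h(\nu)|^2}{G'(\nu)^2\,\kappa^*\{\nu\}}.$$

By (4.3) the terms are $O(\nu^{-4})$, uniformly in large $\omega$. The sum thus converges to the corresponding sum for $G_0$ and $\kappa$. There $G_0'(\nu)^2\kappa\{\nu\}\ge c_\kappa\nu^2$. □

Let $N$ be a sample from the centered process with spectrum $\kappa$. Given $(\omega,\gamma)$, let $N^*$ be a sample from the one with spectrum $\kappa^*$. From now on, $\omega$ is uniform on $\{\bar\omega+1,\dots,2\bar\omega\}$ and independent of $\gamma$.

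**LEMMA 4.3.** *Let $g_\omega(\gamma)\in\mathscr K^n$ tend to zero as $\omega\to\infty$, together with its first derivatives in $\gamma$, uniformly in $\gamma$. Then the unconditional law of $N^*+g_\omega(\gamma)$ converges in TV to that of $N$ as $\bar\omega\to\infty$.*

PROOF. We may omit the common independent term of frequency 1 and work with coordinates in (4.1). Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The $k$th cosine coordinate of $\nu^{-1}\cos\nu t$ and the $k$th sine coordinate of $\nu^{-1}\sin\nu t$ are

$$\operatorname{sinc}(\nu-\lambda_k)\mp\operatorname{sinc}(\nu+\lambda_k).$$

The second terms, and the coordinate along the constant function, tend to zero in $\ell^2$ as $\nu\to\infty$. Up to such errors, the new atoms contribute

$$\sum_{j\le L'}\xi_{ij}\operatorname{sinc}(\gamma_j-\lambda_k),\qquad i\le2n,\tag{4.4}$$

to the $2n$ coordinates of index $\omega+k$, where the $\xi_{ij}$ are standard normal. Here $k$ may be negative or zero.

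Outside the window, the coordinates also contain independent normal noise with variances bounded below. Fix $\varepsilon>0$, condition on $(\gamma,\xi)$, and apply the bound for Gaussian translations. For $k_0$ large and then all large $\omega$, an average TV cost of $\varepsilon$ allows us to discard (4.4) for $|k|>k_0$, and to discard the errors and $g_\omega$ outside the window. The sample now differs from $N$ only in the block $|k|\le k_0$.

This block is a smooth function of $\gamma$, $\xi$ and the noise in its coordinates outside the window. As $\omega\to\infty$ the function converges locally in $C^1$, with limit (4.4) in the window. Now

$$\operatorname{sinc}(\gamma-\lambda_k)=(-1)^k\frac{\cos\pi\gamma}{\pi Q(\gamma)}\cdot\frac{Q(\gamma)}{\gamma-\lambda_k},\qquad Q(\gamma)=\prod_{k=1}^{L'+u}(\gamma-\lambda_k).$$

The last factors form a basis of the polynomials of degree less than $L'+u$. After a rescaling of the $\xi_{ij}$ and a linear change of coordinates, (4.4) in the window is thus the moment map of Lemma 2.2(ii). The other coordinates of the block have their own additive noise. Hence the limiting map has full rank almost everywhere.

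By Lemma 2.1, the law of the block converges in TV to a law with some density $f$ relative to the standard normal law. Given a large $\omega$, the sample is therefore within $2\varepsilon$ of the law with density $f_\omega$ relative to $N$, where $f_\omega$ is $f$ evaluated on the block at $\omega$. Under the law of $N$, the $f_\omega$ are identically distributed with mean 1, and those on disjoint blocks are independent. Their average over $\bar\omega<\omega\le2\bar\omega$ tends to 1 in $L^1$. □

## 5. Inconsistency and a 0-or-1 property.

We now assume (A$_1$) and (A$_2$), and that (K) fails. Fix $M>0$.

After a rigid motion and a change of scale, which preserve these assumptions, a diameter of $T$ is the segment $[-\pi,\pi]$ of the first axis. Then $T$ lies in the slab $|t_1|\le\pi$, and a process on $[-\pi,\pi]$ defines a process on $T$ depending only on $t_1$. Let $Z_0$ be the centered Gaussian process on $T$ with spectral density $e^{-w(|\lambda|)}$. Let $\mu_0$ be the image of its spectral measure under the absolute value of the first coordinate.

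The failure of (K) enters through the following theorem [Carleson (1951); Koosis (1988), Chapter VI]. Let $W\ge1$ be even and continuous and grow faster than every power. Suppose $\log W(e^s)$ is convex and $\int_1^\infty x^{-2}\log W(x)\,dx=\infty$. Then every continuous $\varphi$ with $\varphi/W\to0$ at infinity can be approximated by polynomials in the norm $\sup|\varphi|/W$.

**LEMMA 5.1.** *If $\mu$ is $\mu_0$ plus finitely many atoms, then $\mu$ has all moments, and the polynomials in $\lambda^2$ are dense in $L^2(G_0^2\mu)$.*

PROOF. The slope of $w(e^s)$ tends to infinity, since otherwise (K) would hold. Thus $W(x)=e^{w(|x|)/4}$ satisfies the hypotheses above. Moreover $\int(1+\lambda^2)^2W^2\,d\mu<\infty$. Approximate even continuous functions of compact support by the theorem, and take even parts. □

A *signal* is a process

$$\sum_{s\in F}\sigma_s\big((\beta_s+\xi_s)\cos st+\xi_s'\sin st\big),$$

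where $F\subset(0,\frac14)$ is finite, $\sigma_s\ne0$, $|\beta|=M$, and the $\xi_s,\xi_s'$ are independent and standard normal. Call $\theta$ *simple* if its process is the sum of three independent terms:

- a signal;
- a centered process whose spectrum is a comb;
- a *background*, consisting of $Z_0$ and an independent centered stationary process in $t_1$ with finitely many frequencies.

A simple parameter has $R\in\mathscr R_w$ and $\|m\|_R\le M$. Since trigonometric sums belong to $\mathscr K$, the laws $P_\theta^n$ of all simple parameters are dominated by one measure. Put

$$\operatorname{dist}(\theta,\theta^*)=\sup|m-m^*|+\sup|R-R^*|.$$

**LEMMA 5.2.** *Let $\theta$ be simple, let $\hat m$ be an estimator based on $n$ paths, and let $\delta>0$. There is a random simple parameter $\theta^*$, taking finitely many values, such that*

(i) $\operatorname{dist}(\theta,\theta^*)\le\delta$;

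(ii) *$EP^n_{\theta^*}$ is at TV distance less than $\delta$ from $P_\theta^n$;*

(iii) $EP^n_{\theta^*}\big(\|\hat m-m^*\|_{R^*}\le M-\delta\big)<\delta$.

PROOF. Let $S$ and $Z$ be independent samples from the signal and background of $\theta$. Let $\kappa$ be its comb, and let $\mu_1$ be the spectrum of its background along the first axis.

We will use a fixed large integer $K$ and four further parameters. A quantity is called *negligible* if it tends to zero, in probability when it is random, on taking upper limits in the order

$$\alpha\to0,\qquad\bar\omega\to\infty,\qquad\Omega\to\infty,\qquad\eta\to0.$$

Thus $\eta$ is chosen first and $\alpha$ last.

*Step 1: splitting the signal.* For each $s\in F$, choose $4^K$ points $s_j\in(0,\frac14)$ within $\eta$ of $s$. Take them all distinct, outside $F$, and not atoms of $\mu_1$. Let $F^+$ consist of $F$ and these points.

Let $z$ list the coefficients of $\sigma_s\cos st$ and $\sigma_s\sin st$ in the $n$ components of $S$. Draw $k$ uniformly from $\{1,\dots,K\}$, and then draw $v$ by (2.3). Form $S^*$ by replacing each term $z_\iota\sigma_s\cos st$ with $\sum_jv_{\iota j}\sigma_s\cos s_jt$, and likewise for the sines. Given $k$, $S^*$ is exactly a sample from the signal with frequencies $s_j$, $j\le4^k$, and constants $2^{-k}\sigma_s$ and $2^{-k}\beta_s$.

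Put $\Delta=[G_0](S^*-S)$. Since the row sums of $v$ are $z$, $\Gamma_\Delta(\nu)$ tends to zero as $\eta\to0$, uniformly in real $|\nu|\ge\frac12$. Thus $\|\Delta\|_\Gamma$ is negligible.

By Lemma 5.1, choose polynomials $f_{sj}$ such that $G_0(\lambda)f_{sj}(\lambda^2)$ is within $\eta$ of $\sigma_s^{-1}1_{\{s_j\}}$ in $L^2(\mu_2)$. Here $\mu_2$ is $\mu_1$ plus unit masses at zero and at all the points $s_j$. Let $r$ exceed the largest of their degrees by 2.

*Step 2: two descriptions of one sample.* Make the constructions of Section 4 with these $F^+$ and $r$, using independent randomness. Let $N^\circ$ be a further independent centered sample, with spectral mass $\alpha$ at each of the finitely many lattice points that can lie in a window. Define

$$X=Z+N^\circ+N^*+[1/\rho]S+[1/G]Y.\tag{5.1}$$

Condition on $(Z,S,Y)$ and apply Lemma 4.3 with

$$g_\omega=[1/\rho-1]\big(S+[1/G_0]Y\big).$$

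It replaces the last three terms of (5.1) by $N+S+[1/G_0]Y$, at negligible TV cost. The translations $[1/G_0]Y$ and $N^\circ$ are negligible in $\mathscr K$, the first by Lemma 4.1(i). Hence the law of $X$ is at negligible TV distance from $P_\theta^n$.

With $h=\Delta+Y^*-Y$, the same sample is

$$X=Z+N^\circ+\big(N^*-[1/G]h\big)+[1/\rho]S^*+[1/G]Y^*.\tag{5.2}$$

Let $\theta^*$ be the parameter of the sum of the following independent processes:

- the original background;
- the noises underlying $N^\circ$ and $N^*$;
- the signal with frequencies $s_j$, $j\le4^k$, and constants $2^{-k}\sigma_s/\rho(s_j)$ and $2^{-k}\beta_s$;
- a centered process with spectral mass $\Omega/G(\nu)^2$ at each positive frequency $\nu$ of $Y^*$.

On the event of negligible probability where the conclusions of Lemma 4.1(ii) fail or a denominator vanishes, put $\theta^*=\theta$. The parameter $\theta^*$ is simple: $N^\circ$ restores positive mass to the window, and the extra atoms join the background. Also $\operatorname{dist}(\theta,\theta^*)$ is negligible. Indeed, the signal frequencies have moved by at most $\eta$, $\rho\to1$, and the other spectral masses added or removed have negligible total.

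By Lemma 4.1, $\|h\|_\Gamma\le\|\Delta\|_\Gamma+\|Y^*\|_\Gamma+\|Y\|_\Gamma$ is negligible. Condition on everything but $N^*$. Lemma 4.2 then allows us to delete $[1/G]h$ from (5.2), at negligible TV cost to the joint law of $(\theta^*,X)$. Next condition on $(k,v)$, which determines $\Delta$. Lemma 4.1(ii) allows us to replace $y^*$ by $y$, both in the sample and in $\theta^*$.

After these two changes, the conditional law of the sample given $\theta^*$ is exactly $P_{\theta^*}^n$. Thus the original pair $(\theta^*,X)$ is at negligible TV distance from a pair obtained by drawing $\theta^*$ and then sampling from it. This gives (ii), and reduces (iii) to a bound for $\hat m(X)$.

*Step 3: the error.* Consider

$$\phi_{sj}(\lambda)=G(\lambda)f_{sj}(\lambda^2)\,q^*(\lambda^2/\Omega^2)/q(0).$$

This is a real even entire function of exponential type at most $\pi$. Since $u=L+r$ and $\deg f_{sj}\le r-2$, it is $O(\lambda^{-2})$ on the real line. By the Paley–Wiener theorem it is the transform of a real even function in $L^2[-\pi,\pi]$. Let $\ell_{sj}$ be integration against that function along the diameter. Then $\ell_{sj}$ takes the value $\phi_{sj}(\lambda)$ on $\cos\lambda t$ and vanishes on sines. The covariances of these functionals are the inner products of the $\phi_{sj}$ with respect to the spectral measure.

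Each $\phi_{sj}$ vanishes at the nonzero atoms of $\kappa^*$ and at the frequencies of $Y^*$. By (4.3), the convergence $q^*\to q$ and dominated convergence, its distance in $L^2(\mu_2)$ from $G_0(\lambda)f_{sj}(\lambda^2)$ is negligible. The contribution of $N^\circ$ is negligible as well. So under $\theta^*$ the array

$$(2^k\ell_{sj})_{s\in F,\ j\le4^k}$$

has covariance matrix $I$ and mean $\beta\otimes e_k$, up to negligible errors. Put $\hat v_{sj}=\ell_{sj}(\hat m(X))$. By (2.2),

$$\|\hat m(X)-m^*\|_{R^*}\ge(1-\epsilon_1)\mathscr L_k-\epsilon_2,\tag{5.3}$$

where $\epsilon_1$ and $\epsilon_2$ are negligible.

Now condition on $Z,N^\circ,N^*,S,y,\omega$ and $\gamma$. By (5.1) this fixes $X$, and hence $\hat m(X)$. The pair $(k,v)$ still has the distribution of Step 1. But $\Delta$ is affine in $v$, $q^*$ is affine in $\Delta$, and $\ell_{sj}$ is linear in $q^*$. *Therefore $\hat v$ is an affine function of $v$.* Lemma 2.3, with $\varepsilon=\delta/4$, gives

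$$\Pr(\mathscr L_k\le M-\delta/4)\le\delta/4+C(1+E|z|^2)/K.$$

The right side does not involve the four limiting parameters. We choose $K$ at the outset to make it less than $\delta/2$. Then (5.3) gives (iii).

*Step 4: finitely many values.* Replace $\theta^*$ by $\theta$ on the event, of negligible probability, where (i) fails. Fix the parameters so that (ii) and (iii) still hold. Finally, replace the law of $\theta^*$ by the empirical law of many independent copies. The strict inequalities (ii) and (iii) persist for some realization, by the law of large numbers. For (ii) we apply it in $L^1$ to the densities with respect to the common dominating measure. □

It remains to make one parameter serve for all sample sizes.

**THEOREM 5.1.** *Assume (A$_1$) and (A$_2$). If (K) fails, then $\mathscr R_w$ is inestimable.*

PROOF. Fix an estimator $(\hat m_n)$ and a simple $\theta_0$. Construct a Markov chain $\theta_n=(m_n,R_n)$ by applying Lemma 5.2 to each value of $\theta_{n-1}$, with the estimator $\hat m_n$ and a tolerance $\delta_n<\min(M,2^{-n})$. The tolerances are chosen inductively, as follows.

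For $\eta>0$, let $A_n(\eta)$ be the event that

$$\ell(\hat m_n-m_n)-\eta>(M-\delta_n)\big(\operatorname{Var}_{R_n}\ell+\eta\big)^{1/2}$$

for some combination $\ell$ of evaluations whose coefficients have absolute sum 1. A countable family of $\ell$ suffices here. By (2.1), as $\eta\downarrow0$ these events increase to $\{\|\hat m_n-m_n\|_{R_n}>M-\delta_n\}$. So we may choose $\eta_n>0$ with

$$EP_{\theta_n}^n\big(A_n(\eta_n)\big)>1-\delta_n.$$

We require of the later tolerances that $\sum_{j>n}\delta_j\le\eta_n$.

The chain converges uniformly to some $\theta=(m,R)$, with $\operatorname{dist}(\theta,\theta_n)\le\eta_n$. By (2.1), $\|m\|_R\le M$. After subtracting the covariance of $Z_0$, the $R_n$ are stationary covariances in $t_1$ that converge uniformly on $[-2\pi,2\pi]$. Their spectral measures are therefore bounded and tight, and any weak limit represents the limiting covariance. Hence $R\in\mathscr R_w$.

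For $j>n$, Lemma 5.2(ii) shows that $E(P_{\theta_j}^n\mid\theta_n)$ is within $2^{-n}$ of $P_{\theta_n}^n$ in TV. The same is true of $E(P_\theta^n\mid\theta_n)$. This is because the joint laws of any finitely many continuous linear functionals converge weakly, and such functionals generate the Borel $\sigma$-algebra. On $A_n(\eta_n)$ we have $\|\hat m_n-m\|_R>M-\delta_n$. Consequently

$$EP_\theta^n\big(\|\hat m_n-m\|_R\le M-\delta_n\big)\le2^{1-n}.$$

For almost every realization of $\theta$ these probabilities are summable in $n$, and the Borel–Cantelli lemma gives (1.2). □

Together with Theorem 3.1, this proves our main result.

**COROLLARY 5.1.** *Let $T\subset\mathbb R^p$ be a convex body, and let $w$ satisfy (A$_1$) and (A$_2$). Then $\mathscr R_w$ is estimable if (K) holds and inestimable otherwise. In particular, for every $M>0$,*

$$\inf_{(\hat m_n)}\ \sup_{R\in\mathscr R_w,\ \|m\|_R\le M}\ E_{m,R}\Big[\limsup_n\frac{\|\hat m_n-m\|_R}{M}\Big]=\begin{cases}0,&\text{if (K) holds},\\1,&\text{otherwise}.\end{cases}$$

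**REMARK 5.1.** Inestimability passes to larger classes. Thus the class of all continuous stationary covariances on $T$ is inestimable.

## 6. Arbitrary time sets.

Let $T$ now be any set, and write $R\le R'$ when $R'-R$ is a covariance. Fix $R_0\le R_1$, with spaces $\mathscr H_0\subset\mathscr H_1$, and assume $\mathscr H_1$ is separable. We consider the class

$$[R_0,R_1]=\{R:R_0\le R\le R_1\}.$$

Estimators are now $\mathscr H_1$-valued measurable functions of the sample. Inner products and unmarked norms are those of $\mathscr H_1$.

Each $R\le R_1$ is represented by a dominance operator $0\le B\le I$ on $\mathscr H_1$ [Aronszajn (1950); Lukić and Beder (2001)], through $R(\cdot,t)=BR_1(\cdot,t)$. Then $\mathscr H(R)=\operatorname{ran}B^{1/2}$, and

$$\|g\|_R=\sup\{\langle g,x\rangle:\langle Bx,x\rangle\le1\}.\tag{6.1}$$

Let $A$ represent $R_0$, so that our class is given by $A\le B\le I$.

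An orthonormal basis $\{g_j\}$ of $\mathscr H_1$ determines observable coordinates $U_j$, with means $\langle m,g_j\rangle$ and covariances $\langle Bg_i,g_j\rangle$. They can be defined without knowing $R$. One approximates $g_j$ rapidly by finite combinations of the $R_1(\cdot,t)$, and takes the almost sure limit of the same combinations of the $X_t$.

**THEOREM 6.1.** (i) *Suppose $\mathscr H_0$ has finite codimension $k$ in $\mathscr H_1$. Choose the basis so that $g_1,\dots,g_k$ span $\mathscr H_0^\perp$. If $d\to\infty$ and $d=o(n)$, then Beder's estimator $\sum_{j\le d}\bar U_jg_j$ satisfies (1.1) for all $R\in[R_0,R_1]$ and $m\in\mathscr H(R)$.*

(ii) *If the vector space $\mathscr H_1/\mathscr H_0$ is infinite-dimensional, then $[R_0,R_1]$ is inestimable.*

PROOF. (i) An operator range of finite codimension is closed. Hence $A\ge cP$, where $P$ projects onto $\mathscr H_0$. If $\langle Bx,x\rangle\le1$, then $\|Px\|\le c^{-1/2}$, and so $\|B^{1/2}(x-Px)\|\le1+c^{-1/2}$. By (6.1),

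$$\|g\|_R\le C\|Pg\|+C\sup\{\langle g,x\rangle:x\in\mathscr H_0^\perp,\ \langle Bx,x\rangle\le1\}.$$

Take $g=\hat m_n-m$, with $d\ge k$. The square of the supremum is distributed as $\chi^2(k')/n$ for some $k'\le k$. Since $B\le I$, $\|Pg\|^2$ is $\sum_{j>d}\langle m,g_j\rangle^2$ plus a variable stochastically no larger than $\chi^2(d)/n$. Finally,

$$\Pr(\chi^2(d)>n\varepsilon)\le2^{d/2}e^{-n\varepsilon/4},$$

which is summable when $d=o(n)$.

(ii) Either $\ker A$ is infinite-dimensional, or zero is an accumulation point of the spectrum of $A$. Choose orthonormal vectors $u_k$ from the kernel in the first case. In the second, choose them from spectral subspaces of disjoint subsets of the intervals $(0,8^{-k}]$. In both cases $\langle Au_j,u_k\rangle=0$ for $j\ne k$, and $\langle Au_k,u_k\rangle\le8^{-k}$.

For independent fair signs $\epsilon_k$, put

$$h=\sum_k\epsilon_k2^{-k}u_k,\qquad B_0=A+\sum_k4^{-k}u_k\otimes u_k,\qquad B=B_0+h\otimes h,\qquad m=Mh.$$

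The operator $B-A$ has norm at most $\frac14+\frac13$ and acts within the spectral subspace of $A$ for $[0,\frac18]$. Thus $A\le B\le I$.

By (6.1), every $g\in\operatorname{ran}B_0^{1/2}$ has $(2^k\langle g,u_k\rangle)_k\in\ell^2$. Hence $h$ is not in this range. By the theorem on sums of reproducing kernels [Aronszajn (1950)], $\mathscr H(R)$ is the orthogonal sum of $\operatorname{ran}B_0^{1/2}$ and $\mathbb Rh$, with $\|h\|_R=1$. So $\|m\|_R=M$. If $\|\hat m_n-m\|_R<M$, the component of $\hat m_n$ along $h$ is positive, and therefore

$$\epsilon_k=\operatorname{sgn}\langle\hat m_n,u_k\rangle\quad\text{for all large }k.\tag{6.2}$$

The sample can be realized as

$$X_i=W_i+\sum_k2^{-k}Y_{ik}u_k,\qquad Y_{ik}=(M+\zeta_i)\epsilon_k+\xi_{ik}.$$

Here the $W_i$ are centered Gaussian with covariance $R_0$, the $\zeta_i$ and $\xi_{ik}$ are standard normal, and all are independent. Condition on $W_i$, $\zeta_i$ and $Y_{ik}$ for $i\le n$ and all $k$. This fixes $\hat m_n$. The signs remain independent, with log odds $2\sum_i(M+\zeta_i)Y_{ik}$.

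Given $\zeta$, these log odds are i.i.d., so almost surely they have a bounded subsequence. The conditional law of the signs therefore has no atoms. But only countably many sign sequences satisfy (6.2), so that event has probability zero. By Fubini's theorem, some choice of signs gives $\|\hat m_n-m\|_R\ge M$ for all $n$, almost surely. □

**EXAMPLE** (*continued*). On $[0,b]$, let $R_0$ and $R_1$ have spectral densities $(1+\lambda^2)^{-1-\varepsilon}$ and $(1+\lambda^2)^{-1}$, where $\varepsilon>0$. The covariances with spectral density between these two form an estimable class, by Theorem 3.1. But $\mathscr H_0$ and $\mathscr H_1$ are Sobolev spaces of different orders. So $[R_0,R_1]$, which includes nonstationary covariances, is inestimable however small $\varepsilon$ may be.

## 7. Conclusion.

We have determined, in two settings, how much must be known about the covariance for the mean to be estimated consistently in its RKHS norm. With two-sided bounds alone, the RKHS must be known up to finitely many dimensions. With stationarity, a regular lower bound on the spectrum is enough precisely when it satisfies Krein's condition. In both settings the only alternative to strong consistency is that no estimator improves on zero in the worst case.

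The class $\mathscr R_w$ allows singular spectra. Our unfavorable spectrum is the lower bound plus a limit of atomic measures, so Theorem 5.1 makes no claim about the subclass with absolutely continuous spectra. Nor have we treated irregular lower bounds, such as those with gaps. Finally, the growth rate in Theorem 3.1 was chosen to give a short proof, and it would be of interest to know how close it can be brought to the rate $d=o(n)$ available when $R$ is known.

## REFERENCES

ALEXANDROVA, D. E., BOGACHEV, V. I. and PILIPENKO, A. YU. (1999). On the convergence of induced measures in variation. *Sb. Math.* **190** 1229–1245.

ARONSZAJN, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* **68** 337–404.

BEDER, J. H. (1987). A sieve estimator for the mean of a Gaussian process. *Ann. Statist.* **15** 59–78.

BEDER, J. H. (1988). A sieve estimator for the covariance of a Gaussian process. *Ann. Statist.* **16** 648–660.

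BERRENDERO, J. R., BUENO-LARRAZ, B. and CUEVAS, A. (2020). On Mahalanobis distance in functional settings. *J. Mach. Learn. Res.* **21**. arXiv:1803.06550.

BERRENDERO, J. R., CHOLAQUIDIS, A. and CUEVAS, A. (2020). On a general definition of the functional linear model. arXiv:2011.05441.

BUNEA, F., IVANESCU, A. E. and WEGKAMP, M. H. (2011). Adaptive inference for the mean of a Gaussian process in functional data. *J. Roy. Statist. Soc. Ser. B* **73** 531–558.

CARLESON, L. (1951). On Bernstein's approximation problem. *Proc. Amer. Math. Soc.* **2** 953–961.

CHÉTELAT, D. and WELLS, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* **40** 3137–3160.

DETTE, H. and ZHIGLJAVSKY, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problems. arXiv:2101.11968.

GAUCHER, R., LINDER, E., SMITH, A., ULLMAN, J. and ZAKYNTHINOU, L. (2026). Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

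GEMAN, S. and HWANG, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10** 401–414.

GRENANDER, U. (1981). *Abstract Inference.* Wiley, New York.

GUPTA, N. and SRIPERUMBUDUR, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

INGHAM, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9** 29–32.

KOOSIS, P. (1988). *The Logarithmic Integral I.* Cambridge Univ. Press.

KREIN, M. G. (1945). On a problem of extrapolation of A. N. Kolmogoroff. *Dokl. Akad. Nauk SSSR* **46** 306–309.

LUKIĆ, M. N. and BEDER, J. H. (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Trans. Amer. Math. Soc.* **353** 3945–3969.
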